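\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bag}{{\normalfont\textsc{bag}}}
\newcommand{\pv}{\mathsf p}
\newcommand{\F}{\mathcal F}
\newcommand{\limp}{\rightarrow_p}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\begin{document}

\title{\bf When Is the BAGofT Valid? Sharp Conditions for Assessing the Goodness-of-Fit of Classification Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary adaptive goodness-of-fit test (BAGofT) of Zhang, Ding and Yang checks whether a classification procedure estimates the conditional probability function at a given rate $r$. Its null theory allows $n_2=o(r^{-6/5})$ validation observations, in groups of size much larger than $n_2^{5/7}$. A recent kernel test allows $n_2=o(r^{-2})$. We give necessary and sufficient conditions on the validation size, the number of groups and the group sizes for the BAGofT $p$-value to be asymptotically uniform, under both uniform and mean-square convergence of the procedure. With suitable groups the test is valid for $n_2=o(r^{-3})$, and no partition rule makes it valid beyond this range. Removing the diagonal terms of the statistic raises the sharp exponent to $4$. Throughout these ranges, an error that the partition resolves can be detected as soon as its ratio to $r$ diverges. We also strengthen the null limit to hold conditionally on the entire data set, so that repeated splittings give asymptotically independent $p$-values. This holds for all admissible partition rules, however unstable, exactly when the validation size is drawn from a law that spreads out on the logarithmic scale.
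\end{abstract}

\noindent{\it Keywords:} goodness-of-fit test, classification procedure, adaptive partition, splitting ratio, multiple splitting

\section{Introduction}\label{sec:intro}

A classifier can predict about as well as its competitors and still misrepresent the conditional probability of the label. To detect such defects, \citet{ZDY}, henceforth ZDY, introduced the BAGofT. A training set of size $n_1$ is used to fit the classifier and to form $K$ groups. A Pearson statistic is then computed on a validation set of size $n_2$ and referred to $\chi^2_K$. The null hypothesis says that the fitted probabilities converge at a rate $r=r_{n_1}$, so they are inexact even under the null. This paper answers the following question. \textit{For exactly which data splittings and partitions is the resulting $p$-value valid?}

The main theorem of ZDY (their Theorem~3) gives an asymptotically uniform $p$-value if $n_2=o(r^{-6/5})$ and every group is much larger than $n_2^{5/7}$. Their Corollary~1 adds consistency against errors of order $r^{c}$ with $c<1/5$. These conditions exclude several of their practical recommendations: splitting in fixed proportions, allowing up to $\sqrt{n_2}$ groups, and combining many splittings.

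Later work has mostly proposed other statistics. \citet{HCZ} use the cumulative covariance of the residuals for high dimensional covariates. \citet{SPARK} give a kernel test, SPARK, which is valid under uniform convergence when $n_2=o(r^{-2})$ (their Theorem~3.1). It detects errors $a\,g(x)$ with a fixed centered shape $g$ whenever $a/r\to\infty$. Even at the parametric rate, this range requires $n_2/n_1\to0$. \citet{GRASP} and \citet{CL} study a different null hypothesis, that a given classifier is within a stated distance of the truth, and bound the Type~I error from above.

We determine the exact range of validity. Let $H$ be the harmonic mean of the fitted variances of the group totals. Under the null hypothesis of ZDY, the BAGofT is valid if
\[
\frac1H+Kr^2+\frac{n_2r^2}{\sqrt K}\limp0,
\]
and each of the three terms is necessary, for every sequence of group sizes. We obtain a second necessary and sufficient condition when the procedure converges only in mean square, and a third for a corrected statistic. Table~\ref{tab} lists some consequences. In particular, splitting in fixed proportions is possible when $r=o(n^{-1/3})$, or $r=o(n^{-1/4})$ after the correction. A larger validation set is useful only if it brings power. We therefore also derive the power function, and exhibit alternatives that are detected in the new range but are invisible to residual-based tests such as SPARK when $n_2=o(r^{-2})$.

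\begin{table}[ht]
\centering\small
\caption{Validation sizes for which the null limit holds. The last four ranges are sharp.}\label{tab}
\begin{tabular}{lll}
Test and source & Groups & Range of $n_2$\\\hline
BAGofT, ZDY & all of size $\gg n_2^{5/7}$ & $o(r^{-6/5})$\\
SPARK, \citet{SPARK} & none (fixed kernel) & $o(r^{-2})$\\\hline
BAGofT, this paper & arbitrary with $H\to\infty$ & $o(r^{-2})$\\
BAGofT, this paper & balanced, $K\asymp n_2^{1/2}$ & $o(r^{-8/3})$\\
BAGofT, this paper & balanced, $K\asymp n_2^{2/3}$ & $o(r^{-3})$\\
Corrected BAGofT, this paper & all of size $\ge2$, $K\asymp n_2$ & $o(r^{-4})$
\end{tabular}
\end{table}

Our second contribution concerns repeated splittings. Each splitting trains on validation responses of the others, so the $p$-values may be dependent, and ZDY leave their joint law open. Available approaches combine them conservatively \citep{MMB}, assume a limit law for the combination and estimate it by subsampling \citep{GS}, or rely on stability of the learner \citep{RR,CL}. We show that the $p$-values become asymptotically independent, with no stability assumption, if each splitting draws its validation size from a widening range of scales. We also show that this randomization is necessary.

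Several ingredients are classical. Pearson statistics with many small groups were studied for parametric models by \citet{OR} and \citet{Far}, and recently by \citet{EKE}. Deleting diagonal terms is the device of \citet{Zheng} and \citet{TCal}; \citet{Graph} use products of held-out residuals along the edges of a graph to test conditional mean independence. The threshold $n^{-1/4}$ is familiar from \citet{DML}. The scale $\sqrt K$ for the noncentrality of a chi-squared test is standard \citep{IS}; see \citet{Kania} for tests of imprecise null hypotheses.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:theory} gives the theory for one splitting. Section~\ref{sec:prac} treats the choice of splitting ratio and multiple splittings. Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{Setup}

The data $D_n=\{(x_i,y_i)\}_{i=1}^n$ are i.i.d.\ copies of $(X,Y)$, where $Y\in\{0,1\}$ and $\pi(x)=P(Y=1\mid X=x)$. Their law may depend on $n$. The set $V$ of validation indices is independent of the data and uniform among the subsets of $\{1,\dots,n\}$ of size $n_2$. The other $n_1=n-n_2$ observations form the training set. An independent seed $\omega$ carries all algorithmic randomness.

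The procedure to assess maps the training set and $\omega$ to a function $\hat\pi$ with values in $[0,1]$. Let $\F$ be the $\sigma$-field generated by $V$, $\omega$, all covariates and the training responses. A \emph{partition rule} is any $\F$-measurable division of $V$ into $K\ge2$ nonempty groups $G_1,\dots,G_K$. We write $m_k=|G_k|$. Both $K$ and the $m_k$ may be random.

Limits are taken as $n\to\infty$, and $U$ is the uniform law on $[0,1]$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Hypotheses}

Let $r=r_{n_1}\to0$ be a positive rate. We consider two versions of $H_0$. The first consists of Conditions~2 and~6 of ZDY.

\begin{condition}[Uniform convergence under $H_0$]\label{c:sup}
For a constant $c_1>0$ we have $c_1\le\pi\le1-c_1$, and $\sup_x|\hat\pi(x)-\pi(x)|=O_p(r)$.
\end{condition}

\begin{condition}[Mean-square convergence under $H_0$]\label{c:ms}
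With the conventions $0/0=0$ and $t/0=\infty$ for $t>0$,
\[
\int\frac{(\hat\pi-\pi)^2}{\hat\pi(1-\hat\pi)}\,dP_X=O_p(r^2).
\]
\end{condition}

Some results also use the following condition, which can be checked from the fit.

\begin{condition}[Bounded fitted probabilities]\label{c:bd}
For a constant $c_2>0$, we have $c_2\le\hat\pi\le1-c_2$ with probability tending to one.
\end{condition}

Condition~\ref{c:sup} implies the other two. Condition~\ref{c:ms} alone allows probabilities arbitrarily close to $0$ and $1$. Given Condition~\ref{c:bd}, it states an ordinary $L_2(P_X)$ rate, which is the usual form of a guarantee for a learning procedure. Under $H_1$, the error has a larger order $a=a_{n_1}$; this is made precise in Condition~\ref{c:alt}.

\section{Sharp Theory for the BAGofT}\label{sec:theory}

\subsection{Test statistics}

For $i\in V$, let $R_i=y_i-\hat\pi(x_i)$ and $\sigma_i^2=\hat\pi(x_i)\{1-\hat\pi(x_i)\}$. Put
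\[
v_k=\sum_{i\in G_k}\sigma_i^2,\qquad H=\frac{K}{\sum_k v_k^{-1}},\qquad h=\frac{K}{\sum_k m_k^{-1}}.
\]
Under Condition~\ref{c:bd}, $ch\le H\le h/4$ with probability tending to one. Let $\bar F_K$ be the survival function of $\chi^2_K$. The statistic and $p$-value of ZDY are
\[
T=\sum_{k=1}^K\frac1{v_k}\Big(\sum_{i\in G_k}R_i\Big)^2,\qquad \bag=\bar F_K(T).
\]
When all $m_k\ge2$, we also use the corrected version
\[
T^\circ=K+\sum_{k=1}^K\frac1{w_k}\sum_{i\ne j\in G_k}R_iR_j,\qquad
w_k^2=\sum_{i\ne j\in G_k}\sigma_i^2\sigma_j^2,\qquad \bag^\circ=\bar F_K(T^\circ),
\]
where the inner sums run over ordered pairs. Every statement about $\bag^\circ$ presupposes that all $m_k\ge2$. A $p$-value is set to $1$ if one of its denominators vanishes, and $H=0$ if some $v_k=0$.

\subsection{Theory for testing parametric classification models}

For a correctly specified regular parametric model, $r=n_1^{-1/2}$.

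\begin{theorem}[Null limit for parametric models]\label{t:par}
Assume Condition~\ref{c:sup} with $r=n_1^{-1/2}$. If
\[
\frac1H+\frac K{n_1}+\frac{n_2}{n_1\sqrt K}\limp0,
\]
then $\bag\to_dU$.
\end{theorem}

Theorem~1 of ZDY requires $n_2=o(n_1^{3/5})$. Since $KH\le n_2/4$, Theorem~\ref{t:par} permits any fixed splitting proportion as soon as $K$ and $H$ diverge, however slowly. With $K\asymp n_2^{2/3}$ groups of comparable size, it permits any diverging $n_2=o(n_1^{3/2})$. The training set may thus be a vanishing fraction of the data.

\subsection{Theory for assessing general classification procedures}

\begin{theorem}[Null limit for classification procedures]\label{t:null}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\pv=\bag$, Condition~\ref{c:sup} holds, and
\begin{equation}\label{e:a}
\frac1H+Kr^2+\frac{n_2r^2}{\sqrt K}\limp0.
\end{equation}
\item[(b)] $\pv=\bag$, Condition~\ref{c:ms} holds, and
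\begin{equation}\label{e:b}
\frac{1+n_2r^2}{H}+\frac{n_2r^2}{\sqrt K}\limp0.
\end{equation}
\item[(c)] $\pv=\bag^\circ$, Conditions~\ref{c:ms} and~\ref{c:bd} hold, $K\limp\infty$, and
\begin{equation}\label{e:c}
\frac{n_2r^2}{\sqrt K}\limp0.
\end{equation}
\end{enumerate}
Then $\sup_{0<u<1}|P(\pv\le u\mid\F)-u|\limp0$. In particular, $\pv\to_dU$.
\end{theorem}

The first term in \eqref{e:a} accounts for the non-normality of the group totals, the second for the error in their fitted variances, and the third for their bias. Only the harmonic mean of the group sizes matters, so a vanishing fraction of the groups may be singletons. The assumptions of ZDY imply $H\limp\infty$ and $n_2r^2\to0$, and hence both \eqref{e:a} and \eqref{e:b}.

None of the three displayed conditions can be weakened.

\begin{theorem}[Necessity]\label{t:nec}
Let $X$ be uniform on $[0,1]$ and $\pi\equiv1/4$. Fix sequences $n_1$, $n_2$ and $r\to0$.
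\begin{enumerate}
\item[(i)] Fix deterministic sequences $K$ and $m_1,\dots,m_K$, and read \eqref{e:a} and \eqref{e:b} with $h$ in place of $H$. Suppose that the displayed condition in one of the cases (a)--(c) fails. Then there are a procedure satisfying Condition~\ref{c:bd} and the convergence condition of that case, and a partition rule with the given group sizes, for which $\pv$ does not converge in law to $U$.
\item[(ii)] Suppose that $\limsup n_2r^3>0$, and let $\alpha,\epsilon\in(0,1)$. There is a procedure satisfying Condition~\ref{c:sup} such that, for every partition rule,
\[
\limsup P(\bag\le\alpha)\ge1-\epsilon .
\]
The same holds for $\bag^\circ$ if $\limsup n_2r^4>0$.
\end{enumerate}
\end{theorem}

We turn to power. Let $\delta_i=\pi(x_i)-\hat\pi(x_i)$, and define the bias, true variance and variance ratio of a group by
\[
b_k=\sum_{i\in G_k}\delta_i,\qquad v_k^*=\sum_{i\in G_k}\pi(x_i)\{1-\pi(x_i)\},\qquad \theta_k=v_k^*/v_k .
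\]
The tests are governed by the $\F$-measurable quantities
\[
\Delta=\sum_{i\in V}\frac{\delta_i^2}{\sigma_i^2},\qquad
\Lambda=\sum_k\frac{b_k^2}{v_k},\qquad
\Lambda^\circ=\sum_k\frac1{w_k}\sum_{i\ne j\in G_k}\delta_i\delta_j,\qquad
M=\sum_k|\theta_k-1|.
\]
Here $\Delta$ is the total error on the validation set, and $\Lambda\le\Delta$ is the part that survives summation within groups. Put
\[
\lambda=\Lambda/\sqrt K,\qquad \eta=H^{-1/2}+M/\sqrt K,
\]
with $\lambda=0$ and $\eta=\infty$ when $H=0$.

\begin{theorem}[Power and consistency]\label{t:pow}
\begin{enumerate}
\item[(a)] Let $T_0$ have, given $\F$, the noncentral chi-squared law with $K$ degrees of freedom and noncentrality $\Lambda$. There is an absolute constant $C$ such that, for every $n$, $\pi$, procedure and partition rule, on $\{H>0\}$,
\[
\sup_{0<u<1}\big|P(\bag\le u\mid\F)-P(\bar F_K(T_0)\le u\mid\F)\big|\le C\{\eta(1+\lambda)\}^{1/4}.
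\]
\item[(b)] If $\lambda/(1+\eta)\limp\infty$, then $\bag\limp0$.
\item[(c)] If Condition~\ref{c:bd} holds and $\Lambda^\circ/\sqrt K\limp\infty$, then $\bag^\circ\limp0$.
\end{enumerate}
\end{theorem}

Part (b) contains the consistency theorems of ZDY. Their assumptions give $\eta=O_p(\sqrt K)$ and, as their proofs show, $\Lambda/K\limp\infty$. When $\eta$ is bounded, $\Lambda/\sqrt K\limp\infty$ is already enough.

To state size and power together, call the groups \emph{balanced} if $m_k\ge c\,n_2/K$ for all $k$ and some constant $c>0$.

\begin{condition}[Resolved error under $H_1$]\label{c:alt}
The ratio $(n_2a^2+\Delta)/\Lambda$ is bounded in probability.
\end{condition}

That is, the root mean squared error is at least of order $a$, and the partition retains a nonvanishing share of it. The error need not have a constant sign on any group.

\begin{corollary}[Size and power with no polynomial gap]\label{cor}
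Let the groups be balanced and $n_2\to\infty$. Assume Conditions~\ref{c:ms} and~\ref{c:bd} under $H_0$, and Conditions~\ref{c:bd} and~\ref{c:alt} under $H_1$. Suppose that
\begin{equation}\label{e:win}
n_2r^2/\sqrt K\limp0\qquad\text{and}\qquad n_2a^2/\sqrt K\limp\infty .
\end{equation}
If $K=O_p(n_2^{2/3})$, then $\bag\to_dU$ under $H_0$ and $\bag\limp0$ under $H_1$. If $K\limp\infty$ and $K/n_2\limp0$, the same conclusions hold for $\bag^\circ$.
\end{corollary}

The two requirements in \eqref{e:win} are compatible whenever $a/r\to\infty$. This is best possible, since errors of order $r$ belong to $H_0$. If $K$ is bounded, then $\eta=O_p(1)$, and Theorem~\ref{t:pow}(b) lets us drop $\Delta$ from Condition~\ref{c:alt}. For balanced groups, what remains follows from the identifiability condition of ZDY (their Condition~7).

\section{Guidelines for Splitting the Data}\label{sec:prac}

\subsection{Splitting ratios and the number of groups}

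For balanced groups with $K\asymp n_2^\beta$, condition \eqref{e:win} reads
\[
a^{-4/(2-\beta)}\ll n_2\ll r^{-4/(2-\beta)} .
\]
Corollary~\ref{cor} covers $0\le\beta\le2/3$ for $\bag$ and $0<\beta<1$ for $\bag^\circ$. A larger validation set thus pays for a finer partition, at no cost in the detectable size of the error. The next result shows that this gain cannot be had from $o(r^{-2})$ residuals.

\begin{proposition}[Errors at a fine scale]\label{p:fine}
Let $X$ be uniform on $[0,1]$, $\hat\pi\equiv1/2$, $a\le1/4$ and $a/r\to\infty$. For $s\in\{-1,1\}^J$, let $\pi_s=1/2+as_j$ on the $j$th of $J$ equal subintervals.
\begin{enumerate}
\item[(i)] If $J=o(r^{-2})$, there are $n_2$ and $K$ such that $\bag$, with equal groups of consecutive covariates, is asymptotically uniform under Conditions~\ref{c:ms} and~\ref{c:bd} and is consistent against every sequence of $\pi_s$. The same holds for $\bag^\circ$ if $J=o(r^{-4})$.
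\item[(ii)] Let $J\ge(a/r)^4$ and $n_2=o(r^{-2})$. For any test that uses the training responses only through $\hat\pi$, the power against some sequence of $\pi_s$ is at most the rejection probability under $\pi\equiv1/2$ plus $o(1)$.
\end{enumerate}
\end{proposition}

For example, both parts apply when $a=r\log(1/r)$ and $J\asymp1/r$. Part (ii) covers SPARK in the range of its null theorem, whichever kernel is used.

\subsection{Combining results from multiple splittings}\label{sec:multi}

Now let $n_2$ be random and independent of the data, with $V$ uniform given $n_2$. Theorems~\ref{t:null} and~\ref{t:pow} and Corollary~\ref{cor} remain true with the same proofs, provided that all limits are read in probability over $n_2$ as well. Let $\pv_1,\dots,\pv_B$ be computed from the same data with independent copies of $(V,\omega)$.

\begin{condition}[Diffuse validation size]\label{c:diff}
$\gamma_n:=\sup_{t>0}P(t\le n_2\le2t)\to0$.
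\end{condition}

\begin{theorem}[Null limit given the data]\label{t:multi}
\begin{enumerate}
\item[(a)] In each case of Theorem~\ref{t:null}, if Condition~\ref{c:diff} also holds, then
\[
\sup_{0<u<1}\big|P(\pv\le u\mid D_n)-u\big|\limp0 .
\]
Consequently, for fixed $B$, the vector $(\pv_1,\dots,\pv_B)$ converges in law to $B$ independent uniform variables. If $B\to\infty$ at any speed, the empirical distribution function of the $\pv_b$ converges uniformly, in probability, to that of $U$.
\item[(b)] Suppose that $n_2\limp\infty$ and Condition~\ref{c:diff} fails. Let $X$ be uniform on $[0,1]$ and $\hat\pi=\pi\equiv1/2$. There is a partition rule with $K=2$ and $H\limp\infty$ for which $(\bag_1,\bag_2)$ does not converge in law to an independent uniform pair.
\end{enumerate}
\end{theorem}

Under (a), the mean, median and minimum of a fixed number of $p$-values have explicit null limits, and $-2\sum_b\log\pv_b\to_d\chi^2_{2B}$. No bootstrap is needed. Each of these combinations is consistent whenever $\pv\limp0$. Part (b) applies to every deterministic $n_2\to\infty$. It does so even when $n_2=o(\sqrt n)$, in which case two validation sets are disjoint with probability tending to one.

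To meet Condition~\ref{c:diff}, draw $\xi$ from $U$ and take $n_2=\lceil \bar n\,e^{-\ell\xi}\rceil$, where $\ell\to\infty$ and $\bar n\,e^{-\ell}\to\infty$. Then $\gamma_n\le(\log4)/\ell$. Suppose that $K\asymp n_2^\beta$ and that $r_{n_1}$ and $a_{n_1}$ keep their orders over the resulting training sizes. If $\bar n$ satisfies \eqref{e:win}, so does this random $n_2$ when $\ell$ diverges slowly enough. The randomization then costs nothing in the rates.

\section{Conclusion and Discussion}\label{sec:conc}

We have found exactly which validation sizes and group sizes make the BAGofT $p$-value asymptotically uniform. The largest range is $n_2=o(r^{-3})$ for the original statistic and $n_2=o(r^{-4})$ for the corrected one. We have also found exactly which laws of the validation size make repeated splittings asymptotically independent for all admissible partition rules.

Three limitations remain. As in ZDY, the rate $r$ is part of the hypothesis and must be specified. Power requires a partition that retains some of the error. Finally, $\gamma_n$ can decrease only logarithmically in $n$, so the worst-case convergence in Theorem~\ref{t:multi} may be slow; we have not studied it numerically.

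\appendix

\section{Preliminary Lemmas}\label{app:lem}

This appendix contains three lemmas. Appendix~\ref{app:pf} then proves the results for general procedures and deduces the parametric result from them.

Write $\varepsilon_i=y_i-\pi(x_i)$, $S_k=\sum_{i\in G_k}\varepsilon_i$, $\mu_k=b_k/\sqrt{v_k}$ and $\Delta_k=\sum_{i\in G_k}\delta_i^2/\sigma_i^2$. We use $P_\F$, $E_\F$ and $\Var_\F$ for operations conditional on $\F$. Given $\F$, the $\varepsilon_i$ with $i\in V$ are independent, centered and bounded by one.

The map $z\mapsto z(1-z)$ is $1$-Lipschitz on $[0,1]$. Hence both $|b_k|$ and $|v_k^*-v_k|$ are at most $\sum_{i\in G_k}|\delta_i|\le(v_k\Delta_k)^{1/2}$. By the Cauchy--Schwarz inequality, on $\{H>0\}$,
\begin{equation}\label{e:basic}
\Lambda\le\Delta,\qquad M\le(K\Delta/H)^{1/2},\qquad \eta\le(1+\sqrt\Delta)/\sqrt H .
\end{equation}

For $K\ge2$, Stirling's formula bounds the $\chi^2_K$ density by $C/\sqrt K$. The same bound holds for a noncentral law, which is a mixture of the laws $\chi^2_{K+2j}$, $j\ge0$. If $Z'$ has density at most $\rho$ and $Z$ is defined on the same space, then
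\begin{equation}\label{e:kol}
\sup_t|P(Z\ge t)-P(Z'\ge t)|\le\inf_{z>0}\Big(\rho z+\frac{E|Z-Z'|}{z}\Big)=2(\rho\,E|Z-Z'|)^{1/2}.
\end{equation}

We use the following case of the transport bound of \citet{Bob}. If $\xi_1,\dots,\xi_m$ are independent and centered with $\sum_iE\xi_i^2=1$, then their sum can be coupled with a standard normal variable $\zeta$ so that, for an absolute constant $C$,
\begin{equation}\label{e:bob}
E\Big(\sum_i\xi_i-\zeta\Big)^4\le C\sum_iE\xi_i^6 .
\end{equation}

\begin{lemma}[Gaussian coupling]\label{l:coup}
Given $\F$, on $\{H>0\}$, the statistic $T$ can be coupled with independent standard normal variables $\zeta_1,\dots,\zeta_K$ so that $T_0=\sum_k(\zeta_k+\mu_k)^2$ satisfies
\[
E_\F|T-T_0|\le C\sqrt K\,\big(\eta+\sqrt{\lambda\eta}\big),
\]
where $C$ is absolute.
\end{lemma}

\noindent\textit{Proof.}
Let $Z_k=S_k/\sqrt{v_k^*}$ if $v_k^*>0$. We claim that $Z_k$ can be coupled with $\zeta_k$ so that
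\begin{equation}\label{e:one}
E_\F(Z_k-\zeta_k)^2\le C\min(1,1/v_k^*),\qquad E_\F(Z_k^2-\zeta_k^2)^2\le C/v_k^* .
\end{equation}
Note that $E_\F Z_k^4\le3+1/v_k^*$. Thus any coupling works if $v_k^*<1$. If $v_k^*\ge1$, then \eqref{e:bob} and $\varepsilon_i^6\le\varepsilon_i^2$ give $E_\F(Z_k-\zeta_k)^4\le C(v_k^*)^{-2}$. Since $E_\F(Z_k+\zeta_k)^4\le C$, the Cauchy--Schwarz inequality gives \eqref{e:one}. If $v_k^*=0$, then $S_k=0$ and we set $Z_k=\zeta_k$. Take the pairs $(Z_k,\zeta_k)$ independent across $k$.

In all cases $S_k/\sqrt{v_k}=\sqrt{\theta_k}Z_k$, so
\[
T-T_0=\sum_k(\theta_k-1)Z_k^2+\sum_k(Z_k^2-\zeta_k^2)+2\sum_k\mu_k\big(\sqrt{\theta_k}Z_k-\zeta_k\big).
\]
The first sum has conditional $L_1$ norm at most $M$.

In the second sum, at most $2M$ indices have $\theta_k<1/2$, and they contribute at most $4M$. The other terms are independent and centered, with variances at most $C/v_k$ by \eqref{e:one}. They contribute at most $C(K/H)^{1/2}$.

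The terms of the third sum are also independent and centered, and
\[
E_\F\big(\sqrt{\theta_k}Z_k-\zeta_k\big)^2\le2|\theta_k-1|+2E_\F(Z_k-\zeta_k)^2 .
\]
The last expectation is at most $4\le8|\theta_k-1|$ if $\theta_k<1/2$. Otherwise it is at most $Cv_k^{-1/2}\le C(K/H)^{1/2}$. Since $M+(K/H)^{1/2}=\eta\sqrt K$, the third sum has variance at most $C\Lambda\eta\sqrt K=CK\lambda\eta$. Adding the three bounds proves the lemma. \done

\medskip
For the corrected statistic, substituting $R_i=\varepsilon_i+\delta_i$ gives
\begin{equation}\label{e:dec}
T^\circ=K+\sum_kQ_k+2\sum_kL_k+\Lambda^\circ,
\end{equation}
where $Q_k=w_k^{-1}\sum_{i\ne j\in G_k}\varepsilon_i\varepsilon_j$ and $L_k=w_k^{-1}\sum_{i\in G_k}\varepsilon_i(b_k-\delta_i)$. Given $\F$, the pairs $(Q_k,L_k)$ are centered and independent across $k$.

\begin{lemma}[Moments]\label{l:mom}
Suppose that $c_2\le\hat\pi\le1-c_2$. With constants depending only on $c_2$,
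\[
E_\F T=K+\Lambda+\sum_k(\theta_k-1),\qquad \Var_\F T\le C(K+\Lambda).
\]
If all $m_k\ge2$, then also
\begin{gather*}
E_\F Q_k^4\le C,\qquad \Big|\sum_k\Var_\F Q_k-2K\Big|\le C\sqrt{K\Delta},\qquad \sum_kE_\F L_k^2+|\Lambda^\circ|\le C\Delta,\\
\Lambda^\circ\ge\Lambda-C\sum_k\Delta_k/m_k,\qquad \Var_\F T^\circ\le C(K+|\Lambda^\circ|).
\end{gather*}
\end{lemma}

\noindent\textit{Proof.}
We have $cm_k\le v_k\le m_k/4$ and $\theta_k\le C$. Hoeffding's inequality gives $E_\F S_k^8\le Cm_k^4$. The claims about $T$ now follow from $T=\sum_kS_k^2/v_k+2\sum_k\mu_kS_k/\sqrt{v_k}+\Lambda$.

For $m_k\ge2$ we have $cm_k\le w_k\le v_k$. Thus $|Q_k|\le C(S_k^2/m_k+1)$, which bounds $E_\F Q_k^4$. Next,
\[
\Var_\F Q_k=\frac2{w_k^2}\sum_{i\ne j\in G_k}E_\F\varepsilon_i^2\,E_\F\varepsilon_j^2,\qquad |E_\F\varepsilon_i^2-\sigma_i^2|\le|\delta_i| .
\]
Hence $|\Var_\F Q_k-2|\le Cm_k^{-1}\sum_{i\in G_k}|\delta_i|\le C\sqrt{\Delta_k}$, and these bounds sum to at most $C\sqrt{K\Delta}$.

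Further, $E_\F L_k^2\le C(\mu_k^2+\Delta_k/m_k)$. The $k$th term of $\Lambda^\circ$ is $(b_k^2-\sum_{i\in G_k}\delta_i^2)/w_k$, which lies between $\mu_k^2-C\Delta_k/m_k$ and $C\mu_k^2$. Together with $\Lambda\le\Delta$, this proves the claims about $L_k$ and $\Lambda^\circ$. Finally, $\Delta_k\le Cm_k$, so $\Lambda\le\Lambda^\circ+CK$. By \eqref{e:dec}, $\Var_\F T^\circ\le C(K+\Lambda)\le C(K+|\Lambda^\circ|)$. \done

\medskip
The last lemma resembles the inequality of \citet{ES}, but its right-hand side involves only the validation responses. This is why no stability in the training responses is needed. The proof uses the Hoeffding decomposition in the manner of random restriction arguments for Boolean functions \citep{OD}. Let $\Var_i$ denote the variance in $y_i$ given all other variables.

\begin{lemma}[Averaging over splittings]\label{l:avg}
Let $g$ be a bounded function of $(D_n,V,\omega)$ with $E_\F g=0$. Then
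\[
E\big[\{E(g\mid D_n)\}^2\big]\le6\gamma_n\,E\sum_{i\in V}\Var_i(g).
\]
\end{lemma}

\noindent\textit{Proof.}
Condition on all covariates throughout. The products $\chi_A=\prod_{i\in A}\varepsilon_i/(E\varepsilon_i^2)^{1/2}$, over sets $A$ of indices with $0<\pi(x_i)<1$, form an orthonormal basis for functions of the responses. Write $g=\sum_Ag_A\chi_A$, where the coefficients $g_A$ depend on $(V,\omega)$. Put $\nu_A=|A\cap V|$. The assumption $E_\F g=0$ says that $g_A=0$ whenever $\nu_A=0$. Since $(V,\omega)$ is independent of the data,
\[
E\big[\{E(g\mid D_n)\}^2\big]=\sum_A(Eg_A)^2,\qquad E\sum_{i\in V}\Var_i(g)=\sum_AE(\nu_Ag_A^2).
\]
Let $\psi(0)=0$ and $\psi(j)=1/j$ for $j\ge1$. By the Cauchy--Schwarz inequality, $(Eg_A)^2\le E\psi(\nu_A)\,E(\nu_Ag_A^2)$. It remains to prove $E\psi(\nu_A)\le6\gamma_n$ for nonempty $A$.

Let $q=|A|$. Given $n_2=m$, the variable $\nu_A$ is hypergeometric with mean $z=qm/n$. Vandermonde's identity gives
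\[
E\Big(\frac1{\nu_A+1}\,\Big|\,n_2=m\Big)
=\frac{\sum_{j\ge0}\binom{q+1}{j+1}\binom{n-q}{m-j}}{(q+1)\binom nm}
\le\frac{n+1}{(q+1)(m+1)}\le\frac1z .
\]
As $\psi(j)\le\min\{j,2/(j+1)\}$, we obtain $E\{\psi(\nu_A)\mid n_2\}\le\min(z,2/z)$ with $z=qn_2/n$. Each event $\{2^l\le z<2^{l+1}\}$, $l\in\mathbb Z$, has probability at most $\gamma_n$. Therefore
\[
E\psi(\nu_A)\le\gamma_n\Big(\sum_{l<0}2^{l+1}+\sum_{l\ge0}2^{1-l}\Big)=6\gamma_n .
\]
Averaging over the covariates finishes the proof. \done

\section{Proofs of the Main Results}\label{app:pf}

\subsection{Proof of Theorem~\ref{t:null} (Null limit for classification procedures)}

Condition~\ref{c:ms} holds in all three cases. Given $V$, $\omega$ and the training set, the mean of $\Delta$ is $n_2$ times the integral in that condition. The conditional Markov inequality gives
\begin{equation}\label{e:Delta}
\Delta=O_p(n_2r^2)=o_p(\sqrt K).
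\end{equation}

In cases (a) and (b), $H\limp\infty$, and $\lambda\limp0$ by \eqref{e:basic}. We check that $\eta\limp0$. In case (a), with probability tending to one, $\max_k|\theta_k-1|\le C\sup_x|\hat\pi(x)-\pi(x)|$. Thus $M/\sqrt K=O_p(\sqrt K\,r)=o_p(1)$. In case (b), use \eqref{e:basic}, \eqref{e:Delta} and \eqref{e:b}.

In Lemma~\ref{l:coup}, $E_\F|T_0-\sum_k\zeta_k^2|\le\Lambda+2\sqrt\Lambda$. Hence
\[
K^{-1/2}E_\F\Big|T-\sum_k\zeta_k^2\Big|\le C(\eta+\lambda+\sqrt\lambda)\limp0 .
\]
Apply \eqref{e:kol} with $\rho=C/\sqrt K$ to conclude.

In case (c), Lemma~\ref{l:mom}, \eqref{e:dec} and \eqref{e:Delta} give, with probability tending to one,
\begin{equation}\label{e:circ}
E_\F\Big|T^\circ-K-\sum_kQ_k\Big|\le C(\sqrt\Delta+\Delta)=o_p(\sqrt K).
\end{equation}
They also give $\sum_k\Var_\F Q_k=2K\{1+o_p(1)\}$ and $\sum_kE_\F|Q_k|^3\le CK$. By the Berry--Esseen theorem and \eqref{e:circ}, the conditional Kolmogorov distance from $(T^\circ-K)/\sqrt{2K}$ to the standard normal law tends to zero in probability. The same is true of $(\chi^2_K-K)/\sqrt{2K}$, because $K\limp\infty$. This proves (c). \done

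\subsection{Proof of Theorem~\ref{t:nec} (Necessity)}

Take $\hat\pi(x)=1/4-\delta(x)$ with a deterministic function $0\le\delta(x)\le1/8$. Condition~\ref{c:bd} holds, and $3/16-\sigma_i^2=\delta_i/2+\delta_i^2$. Therefore
\begin{equation}\label{e:theta}
\theta_k-1\ge\frac2{m_k}\sum_{i\in G_k}\delta_i\ge0,\qquad E_\F T=K+\Lambda+M .
\end{equation}
Let $W$ be $(T-K)/\sqrt K$ or $(T^\circ-K)/\sqrt K$, according to the test, and let $\tau=E_\F W\ge0$. By Lemma~\ref{l:mom},
\begin{equation}\label{e:varW}
\Var_\F W\le C(1+\tau)
\end{equation}
with an absolute constant. Suppose that $\delta$ is constant. Then $\Lambda\ge4n_2\delta^2$, $M\ge2K\delta$ and $\Lambda^\circ\ge4\delta^2\sum_k\{m_k(m_k-1)\}^{1/2}\ge2n_2\delta^2$. So, for every partition,
\begin{equation}\label{e:tau}
\begin{aligned}
\tau&\ge4n_2\delta^2/\sqrt K+2\sqrt K\delta\ge(n_2\delta^3)^{1/2}&&\text{for }T,\\
\tau&\ge2n_2\delta^2/\sqrt K\ge(n_2\delta^4)^{1/2}&&\text{for }T^\circ .
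\end{aligned}
\end{equation}

\textit{Part (ii).} By Chebyshev's inequality for $\chi^2_K$, we have $\pv\le\alpha$ whenever $W\ge\sqrt{2/\alpha}$. When $\tau>\sqrt{2/\alpha}$, \eqref{e:varW} therefore gives
\[
P_\F(\pv>\alpha)\le C(1+\tau)\big/\big(\tau-\sqrt{2/\alpha}\big)^2 .
\]
Take $\delta\equiv\min(\kappa r,1/8)$ for a constant $\kappa$, so that Condition~\ref{c:sup} holds. Consider a subsequence on which $n_2r^3$, respectively $n_2r^4$, is bounded away from zero. By \eqref{e:tau}, for $\kappa$ large enough the displayed bound is eventually below $\epsilon$ on this subsequence, whatever the partition.

\textit{Part (i).} We first record two consequences of $\pv\to_dU$ along a subsequence. By P\'olya's theorem, the Kolmogorov distance between $W$ and $(\chi^2_K-K)/\sqrt K$ then tends to zero. The latter variables have mean $0$, variance $2$ and bounded fourth moments. Hence $W$ is tight, and uniform integrability gives
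\begin{equation}\label{e:ui}
EW^2=O(1)\ \Longrightarrow\ EW\to0,\qquad EW^4=O(1)\ \Longrightarrow\ EW^2\to2 .
\end{equation}

Order the sizes as $m_1\le\dots\le m_K$, and form the groups from consecutive order statistics of the validation covariates, from left to right. If the displayed condition fails, one of the following three cases occurs along a subsequence. Off that subsequence take $\delta\equiv0$.

\textit{Case 1: the test is $\bag$ and $h$ is bounded.} Take $\delta\equiv0$. The binomial fourth moment gives $\Var(S_k^2/v_k)=2-2/(3m_k)$, so $EW^2=2-2/(3h)$. The variables $S_k^2/v_k-1$ are independent and centered with bounded fourth moments, so $EW^4\le C$. This contradicts \eqref{e:ui}.

\textit{Case 2: $n_2r^2\ge c\sqrt K$, or the test is $\bag$ and $Kr^2\ge c$.} Take $\delta\equiv\min(r,1/8)$, which satisfies Condition~\ref{c:sup}. The conditional law of $W$ is deterministic, and $\tau$ is bounded away from zero by \eqref{e:tau}. If $\tau$ is unbounded, \eqref{e:varW} shows that $W$ is not tight. If $\tau$ is bounded, then $EW^2=O(1)$, which contradicts \eqref{e:ui}.

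These two cases exhaust the failures of \eqref{e:a} and \eqref{e:c}. For \eqref{e:b}, one case remains.

\textit{Case 3: the test is $\bag$, $n_2r^2\ge ch$ and $h\le\sqrt K$.} Let $t=h/(8\sqrt K)\le1/8$. Put $d_j=t/m_k$ if the $j$th order statistic $x_{(j)}$ belongs to the $k$th group. The sequence $d_j$ is deterministic and nonincreasing. Define $\delta(x)=d_{\lceil n_2x/2\rceil}$ for $0<x\le1$, and $\delta(0)=d_1$. Then
\[
\int_0^1\delta(x)^2\,dx\le\frac2{n_2}\sum_jd_j^2=\frac{2t^2K}{n_2h}=\frac h{32n_2}=O(r^2),
\]
so Condition~\ref{c:ms} holds. Since $Ex_{(j)}=j/(n_2+1)$, Markov's inequality gives $P(x_{(j)}\le2j/n_2)\ge1/2$. On that event $\delta(x_{(j)})\ge d_j$. By \eqref{e:theta},
\[
EW\ge\frac{EM}{\sqrt K}\ge\frac1{\sqrt K}\sum_k\frac t{m_k}=\frac18 .
\]
On the other hand, $\Delta$ is a sum of independent, bounded, nonnegative terms with $E\Delta\le Ch$. Thus $E\Delta^2\le C(h+h^2)\le CK$. Using $H\ge ch$ in \eqref{e:basic}, we get $E\Lambda^2+EM^2\le CK$, and so $E\tau^2\le C$. By \eqref{e:varW}, $EW^2\le C$. This again contradicts \eqref{e:ui}. \done

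\subsection{Proof of Theorem~\ref{t:pow} (Power and consistency)}

For (a), the claim is trivial if $\eta>1$. Otherwise $\eta+\sqrt{\lambda\eta}\le2\{\eta(1+\lambda)\}^{1/2}$, and the claim follows from Lemma~\ref{l:coup} and \eqref{e:kol}.

For (b), $T_0$ has conditional mean $K+\Lambda$ and variance $2K+4\Lambda$. By Lemma~\ref{l:coup},
\[
E_\F\Big|\frac{T-K}{\sqrt K}-\lambda\Big|\le C\big(1+\sqrt\lambda+\eta+\sqrt{\lambda\eta}\big)=o_p(\lambda).
\]
Hence $(T-K)/\sqrt K\limp\infty$. Since $\bar F_K(K+z\sqrt K)\le2/z^2$ for $z>0$, we obtain $\bag\limp0$.

For (c), $E_\F T^\circ=K+\Lambda^\circ$. The variance bound of Lemma~\ref{l:mom} gives $(T^\circ-K)/\Lambda^\circ\limp1$, and we conclude as in (b). \done

\subsection{Proof of Theorem~\ref{t:par} (Null limit for parametric models)}

This is Theorem~\ref{t:null}(a) with $r^2=1/n_1$. \done

\subsection{Proof of Corollary~\ref{cor} (Size and power with no polynomial gap)}

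Balance and Condition~\ref{c:bd} give $H\ge cn_2/K$ with probability tending to one. If $K=O_p(n_2^{2/3})$, it follows that $H\limp\infty$ and $\sqrt K/H=O_p(1)$. Under $H_0$, \eqref{e:win} then implies \eqref{e:b}. Under $H_1$, Condition~\ref{c:alt} and \eqref{e:win} give $\lambda\limp\infty$ and $\Delta=O_p(\Lambda)$. By \eqref{e:basic}, $\eta=O_p(1+\sqrt\lambda)$, so Theorem~\ref{t:pow}(b) applies.

For $\bag^\circ$, the null statement is Theorem~\ref{t:null}(c). Under $H_1$, we have $\min_km_k\limp\infty$, and Lemma~\ref{l:mom} gives
\[
\Lambda^\circ\ge\Lambda-C\Delta/\min_km_k=\Lambda\{1-o_p(1)\}.
\]
Thus Theorem~\ref{t:pow}(c) applies. \done

\subsection{Proof of Proposition~\ref{p:fine} (Errors at a fine scale)}

For (i), let $\ell\to\infty$, and take $K\asymp J\ell$ and $n_2\asymp\sqrt K/(r^2\ell)$. If $\ell$ diverges slowly enough, then \eqref{e:win} holds, $J=o(r^{-2})$ gives $K=O(n_2^{2/3})$, and $J=o(r^{-4})$ gives $K=o(n_2)$. In both cases $n_2/K\to\infty$, so we may take $n_2$ to be a multiple of $K$. Fewer than $J$ groups meet more than one subinterval. Hence $\Delta=4n_2a^2$ and $\Lambda\ge(1-J/K)\Delta$ for every $s$. Condition~\ref{c:alt} holds, and Corollary~\ref{cor} applies.

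For (ii), we use the classical mixture argument \citep{IS}. As $\hat\pi$ is constant, the test depends only on the validation set and on independent variables whose law does not involve $\pi$. Let $\mathcal L$ be the likelihood ratio of the validation set under uniformly random signs, relative to $\pi\equiv1/2$. With independent uniform sign vectors $s$ and $s'$,
\[
E_0\mathcal L^2=E\Big(1+\frac{4a^2}J\sum_js_js_j'\Big)^{n_2}\le\cosh^J\Big(\frac{4n_2a^2}J\Big)\le\exp\Big(\frac{8n_2^2a^4}J\Big)\le e^{8n_2^2r^4}\to1 .
\]
So the total variation distance between the mixture and the null tends to zero. The smallest power over $s$ is at most the average power, which proves the claim. \done

\subsection{Proof of Theorem~\ref{t:multi} (Null limit given the data)}

\textit{Part (a).} We first replace the statistic by one with controlled variance. In cases (a) and (b) of Theorem~\ref{t:null}, let $\mathcal E=\{H\ge1\}$ and, on $\mathcal E$,
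\[
\tilde T=\sum_{k:\,\theta_k\ge1/2}\frac{S_k^2}{v_k^*}+\#\{k:\theta_k<1/2\}.
\]
Since $\Var_\F(S_k^2/v_k^*)\le2+1/v_k^*$, we have $\Var_\F\tilde T\le2K+2K/H\le4K$. If $\theta_k\ge1/2$, then $E_\F|S_k^2/v_k-S_k^2/v_k^*|=|\theta_k-1|$. If $\theta_k<1/2$, then $E_\F|S_k^2/v_k-1|\le3/2\le3|\theta_k-1|$. The sum $\sum_k\mu_kS_k/\sqrt{v_k}$ is centered with variance $\sum_k\mu_k^2\theta_k\le\Lambda(1+M)$. Therefore
\[
E_\F|T-\tilde T|\le3M+\Lambda+2\{\Lambda(1+M)\}^{1/2}=o_p(\sqrt K),
\]
because $\lambda\limp0$ and $\eta\limp0$. In case (c), let $\mathcal E$ be the event in Condition~\ref{c:bd} and $\tilde T=K+\sum_kQ_k$, and use Lemma~\ref{l:mom} and \eqref{e:circ}.

Thus in every case $\mathcal E\in\F$ and $P(\mathcal E)\to1$. On $\mathcal E$, the variable $\tilde T$ is a polynomial of degree at most two in the validation responses, with $\F$-measurable coefficients and $\Var_\F\tilde T\le CK$. As $\bar F_K$ is Lipschitz with constant $C/\sqrt K$, we also have $I_{\mathcal E}\{\pv-\bar F_K(\tilde T)\}\limp0$.

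Let $\phi$ be a $1$-Lipschitz function on $[0,1]$ with $\int_0^1\phi=0$, and put
\[
g=I_{\mathcal E}\big\{\phi(\bar F_K(\tilde T))-E_\F\,\phi(\bar F_K(\tilde T))\big\}.
\]
Theorem~\ref{t:null} gives $E_\F\,\phi(\pv)\limp0$. By bounded convergence, $E\{\phi(\pv)-g\}^2\to0$.

Expand $\tilde T$ in the orthonormal products $\chi_A$ with $A\subseteq V$. Only sets with $|A|\le2$ occur, so on $\mathcal E$,
\[
E_\F\sum_{i\in V}\Var_i(\tilde T)\le2\Var_\F\tilde T\le CK .
\]
For $i\in V$, changing $y_i$ alters no $\F$-measurable quantity. Hence $\Var_i(g)\le CK^{-1}I_{\mathcal E}\Var_i(\tilde T)$. Lemma~\ref{l:avg} now gives $E[\{E(g\mid D_n)\}^2]\le C\gamma_n\to0$, and so $E\{\phi(\pv)\mid D_n\}\limp0$.

Approximating $I_{[0,u]}$ from above and below by Lipschitz functions gives $P(\pv\le u\mid D_n)\limp u$ for each $u$. Monotonicity makes the convergence uniform. Given $D_n$, the $\pv_b$ are i.i.d., so for fixed $B$,
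\[
P(\pv_1\le u_1,\dots,\pv_B\le u_B)=E\prod_{b=1}^BP(\pv\le u_b\mid D_n)\to\prod_{b=1}^Bu_b .
\]
For $B\to\infty$, apply the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on $D_n$.

\medskip
\textit{Part (b).} The construction uses parities, a familiar source of counterexamples for cross-validation \citep[e.g.,][]{KR}. Pass to a subsequence along which $P(t\le n_2\le2t)\ge\gamma$, for a constant $\gamma>0$ and some $t=t_n$. Necessarily $t\to\infty$ and $t\le n$. Put
\[
d=\lceil n/(4t)\rceil,\qquad N=\lfloor n/d\rfloor .
\]
For large $n$ we have $N\le4t$ and $Nd\ge n/2$, and $N\to\infty$.

Sort all $n$ covariates and cut the first $Nd$ of them into $N$ consecutive blocks of size $d$. The variables $e_i=2y_i-1$ are independent uniform signs, independent of the covariates. Let $\xi_b$ be their product over block $b$, and define
\[
\Phi=\frac1N\sum_{b\ne b'}\xi_b\xi_{b'} .
\]
This is a function of $D_n$ with $E\Phi^2\le2$.

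Call $i\in V$ \emph{isolated} if it lies in a block $b$ with no other validation point. In that case let $s_i=\xi_be_i$. This is the product of the training signs in the block, so it is $\F$-measurable. Let $I$ be the number of isolated points with $s_i=1$, and let
\[
\mathcal A=\{t\le n_2\le2t,\ I\ge n_2/16\}.
\]
On $\mathcal A$, let $G_1$ consist of the $\lfloor t/16\rfloor$ leftmost of these $I$ points, and let $G_2=V\setminus G_1$. Off $\mathcal A$, and off the subsequence, split $V$ at its median covariate. Both group sizes diverge in probability, so $H\limp\infty$.

Given $n_2=m\in[t,2t]$, a union bound shows that the expected number of isolated points is at least
\[
Nd\,\frac mn\Big\{1-\frac{(d-1)m}n\Big\}\ge\frac m4 .
\]
Given $V$ and the covariates, each of them has $s_i=1$ with probability at least $1/2$. Thus $E(I\mid n_2=m)\ge m/8$. Since $I\le m$, we get $P(I\ge m/16\mid n_2=m)\ge1/16$, and so $P(\mathcal A)\ge\gamma/16$.

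We have $T-2=\sum_{k=1}^2m_k^{-1}\sum_{i\ne j\in G_k}e_ie_j$. For distinct $i,j\in V$, the expectation $E_\F(e_ie_j\xi_b\xi_{b'})$ vanishes unless the validation points in blocks $b$ and $b'$ are exactly $i$ and $j$. Let $\Xi$ be the sum of $\xi_b$ over the blocks with no validation point. Then
\[
E_\F(e_ie_j\Phi)=
\begin{cases}
2s_is_j/N&\text{if $i$ and $j$ are both isolated,}\\
\pm2\Xi/N&\text{if $i$ and $j$ are the only validation points of one block,}\\
0&\text{otherwise.}
\end{cases}
\]
Group $k$ contains at most $m_k$ ordered pairs of the second kind. Consequently,
\[
E_\F\{(T-2)\Phi\}\ge\frac2N\sum_{k=1}^2\bigg\{\frac1{m_k}\Big(\sum_{i\in G_k\text{ isolated}}s_i\Big)^2-1-|\Xi|\bigg\}
\ge\frac2N\big(\lfloor t/16\rfloor I_{\mathcal A}-2-2|\Xi|\big).
\]
Since $E|\Xi|\le\sqrt N$ and $N\le4t$, we obtain $\liminf E\{(T-2)\Phi\}\ge\gamma/512$ along the subsequence.

Let $T_1,T_2$ be the statistics from two splittings. By conditional independence and the Cauchy--Schwarz inequality,
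\[
E\{(T_1-2)(T_2-2)\}=E\big[\{E(T-2\mid D_n)\}^2\big]\ge\tfrac12\big[E\{(T-2)\Phi\}\big]^2,
\]
which stays bounded away from zero. Suppose that $(\bag_1,\bag_2)$ converged to an independent uniform pair. Then $T_b=-2\log\bag_b$ would converge jointly to independent $\chi^2_2$ variables. Since $ET^4\le C$, uniform integrability would force the left-hand side to tend to zero. This contradiction proves (b). \done

\end{document}
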